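# How Much Within Variation Does a Specification Test Need? Minimax Bounds for Semiparametric Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well any test can detect misspecification in a short fixed effects panel whose $d$ regressors move by at most $\delta$ between periods. The null is a linear class, such as the polynomial, partially linear, or additive model. The regression function is $s$-Hölder, departures are measured in $L^2$, and regressor paths have a density bounded above and below. When this density is known, I obtain the exact minimax separation rate, which changes form at $d=4$. When it is unknown, a nearly uniform density can hide a smooth departure from every test. I then determine the minimax exponent for all $s\ge d/4$, and for all $s>0$ if the null is polynomial. Not knowing the density costs nothing in rate above an explicit smoothness threshold and can cost a power of $n$ below it. Finally, with two periods, $s>d/2$, and polynomially small $\delta$, the homoskedastic LM statistic of Korolev (2019) misses the optimal rate by a power of $n$ for every nonrandom choice of series terms that meets mild size and stability conditions.

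## 1 Introduction

Removing fixed effects also removes all variation in the regressors between units. In many panels that is most of the variation. Experience, firm size, and wealth change little from one wave to the next compared with their spread in the cross section.

Korolev (2019) proposes a series-based Lagrange Multiplier (LM) test for semiparametric fixed effects models. He derives its null distribution and its divergence under fixed alternatives. He also cautions that the test sees only the part of the specification error that survives the transformation, as does the kernel test of Lin et al. (2014). This leaves open how large an error in the original model must be before it can be detected when little of it survives. With cross-sectional data, the benchmark is $n^{-2s/(4s+d)}$ (Ingster, 1993; Horowitz and Spokoiny, 2001; Guerre and Lavergne, 2002).

In this paper the regressors move by at most $\delta$ per period, where $\delta$ may shrink with $n$. A slope coefficient is then estimated as if the sample size were $N=n\delta^2$. One might guess that $N$ simply replaces $n$ in the benchmark. I obtain three results that show how this guess fails.

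First, if the regressor distribution is known, the optimal rate is faster than the guess. With at most three regressors it is $n^{-2s/(4s+d)}+N^{-1/2}$, so the within variance can fall to $n^{-d/(4s+d)}$ at no cost. A logarithm appears at $d=4$, and a different power appears for $d\ge5$.

Second, if the distribution is unknown, there is a further obstacle, even for a linear null. I construct regression functions with a smooth trend and small oscillations, together with almost uniform regressor densities, for which the oscillations cancel the trend in the differenced data. The resulting lower bound is sharp up to a factor $n^{o(1)}$ if $s\ge d/4$ or the null is polynomial. For instance, take $d=3$, a Lipschitz regression function, and $\delta=n^{-2/5}$. Departures of size $n^{-1/10}$ are detectable if the density is known. If it is unknown, no test is uniformly consistent against departures of some fixed size. This construction is the main contribution of the paper.

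Third, the LM statistic does no better than the guess. I prove this for its homoskedastic version with two periods, normal errors, $s\ge d/4$, and a nonrandom, stable set of series terms.

Hahn et al. (2011) study small within variation in linear models, and Graham and Powell (2012) and Sasaki and Ura (2021) study slow movers in random coefficient models. Hall and Yatchew (2007) show that data on derivatives speed up nonparametric estimation. These papers do not treat minimax specification testing. My first result adapts arguments for sequence models with unequal variances (Ingster et al., 2012; Laurent et al., 2012).

The second result is closest in method to the lower bounds of Robins et al. (2009) and Aronow and Lopatto (2026) for cross-sectional functionals. From the latter I take two devices: matching the hypotheses on all clusters of observations up to a fixed size, and reweighting the prior to cancel a normalizing constant. In a panel, a cluster links distant points, so the matching must hold on arbitrary small graphs. I achieve this with an independence property of graph homomorphism counts, in the spirit of Erdős et al. (1979).

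Section 2 presents the model and the tests. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The Appendix contains the proofs.

## 2 The Model and Proposed Tests

I consider the model
$$Y_{it}=g(X_{it})+\mu_i+\varepsilon_{it},\qquad E[\varepsilon_{it}\mid X_i,\mu_i]=0,$$
where $i\le n$, $t\le T$, $X_{it}\in[0,1]^d$, and $X_i=(X_{i1},\dots,X_{iT})$. The number of periods $T\ge2$ is fixed, and $\mu_i$ is unrestricted.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product in $L^2([0,1]^d)$ or in a Euclidean space, and $|\cdot|$ for the maximum norm. The null model is a closed linear subspace $\mathcal G_0$ of $L^2$, with orthogonal projection $P_0$. Let $\operatorname{dist}(g)=\|g-P_0g\|$. The hypotheses are
$$H_0:\ g\in\mathcal G_0,\qquad H_1(\rho):\ \operatorname{dist}(g)\ge\rho .$$
Departures are thus measured in the original model, before any transformation.

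### 2.1 Series Estimators

The tests use two periods only. Let $D_i=Y_{i2}-Y_{i1}$ and $\Delta f_i=f(X_{i2})-f(X_{i1})$, and define
$$\mathcal E(f,f')=E[\Delta f_i\,\Delta f'_i],\qquad \mathcal E(f)=\mathcal E(f,f).$$
Split the units into groups $I_1,I_2,I_3$ of size $n_1=\lfloor n/3\rfloor$. Let $\mathcal E_j$ be the sample analog of $\mathcal E$ in group $j$.

Let $V_J$ be the tensor product splines of degree $p=\lceil s\rceil+1$ with mesh $1/J$, and let $P_J$ be the $L^2$ projection on $V_J$. Put $\Pi=(I-P_0)P_J$. For $j=1,2$, let $\tilde g_j$ minimize $\sum_{i\in I_j}(D_i-\Delta f_i)^2$ over the mean zero functions $f\in V_K$, where $K=\lfloor c_0(n/\log n)^{1/d}\rfloor$ and $c_0$ is a small constant.

### 2.2 Test Statistics

Each test rejects for large values of $\langle\hat u_1,\hat u_2\rangle$, where $\hat u_j$ is computed from group $j$. The tuning parameters and critical values are given in the proofs.

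*Test A* uses $\hat u_j=\Pi\tilde g_j$. Unlike the LM statistic, it does not standardize by the covariance matrix of the moments.

*Test K* applies when the regressor distribution is known. For $z$ in the range of $\Pi$, let $f_z$ be the mean zero function with $\mathcal E(f_z,f)=\langle z,\Pi f\rangle$ for all $f$. Define $\hat u_j$ in that range by $\langle\hat u_j,z\rangle=n_1^{-1}\sum_{i\in I_j}D_i\,\Delta (f_z)_i$.

*Test B* applies when $s<d/4$ and the null is polynomial. Let $\tilde g_0$ be the least squares fit in group 3 over the null functions that satisfy Assumption 3 below. Let $\chi_k$, $k\in\mathbb Z^d$, be the real trigonometric orthonormal basis on $[-1,2]^d$. Fix $\tau\in(s,d/4)$. Then $\hat u_j$ has coordinates
$$(1+|k|)^{-\tau}\,n_1^{-1}\sum_{i\in I_j}\{D_i-\Delta(\tilde g_0)_i\}\,\Delta(\chi_k)_i,\qquad |k|\le K_B .$$

## 3 Asymptotic Theory

I begin with the assumptions.

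**Assumption 1.** The units are i.i.d., and $E[\varepsilon_{it}^2\mid X_i]\le1$.

**Assumption 2.** Let $0<\delta\le1$, and let $U_\delta$ be the uniform distribution on the paths in $[0,1]^d$ with $|x_t-x_{t-1}|\le\delta$ for all $t$. The distribution $P_X$ of $X_i$ has a density with respect to $U_\delta$ with values in $[1/\kappa,\kappa]$, where $\kappa>1$ is fixed.

**Assumption 3.** The function $g$ belongs to $\mathcal H^s(R)$. That is, it extends to $\mathbb R^d$ with derivatives up to order $\ell=\lceil s\rceil-1$ bounded by $R$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $R$.

**Assumption 4.** The space $\mathcal G_0$ contains the constants. For some $q$, it lies in the closed span of the functions that are polynomials of degree at most $q$ in at least one coordinate.

Assumption 1 allows heteroskedasticity and serial correlation. Assumption 4 covers partially linear and varying coefficient models, and additive models when $d\ge2$. I call the null *polynomial* if $\mathcal G_0$ is a finite-dimensional space of polynomials.

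Fix $\gamma\in(0,1)$. Let $\rho^*$ be the infimum of those $\rho$ for which some test has maximal type I error plus maximal type II error at most $\gamma$. The maxima are over all distributions that satisfy Assumptions 1–3 and $H_0$ or $H_1(\rho)$. Define $\rho^*(P_X)$ in the same way with $P_X$ held fixed. Both are at most $R$.

All results assume Assumptions 1–4, $N=n\delta^2\ge2$, and $n$ large. Constants $c,C$ and those implicit in $\asymp$ do not depend on $n$, $\delta$, or $P_X$.

### 3.1 A Known Regressor Distribution

Define
$$\rho_0=n^{-2s/(4s+d)}+\begin{cases}N^{-1/2},& d\le3,\\ N^{-1/2}(\log N)^{1/4},& d=4,\\ N^{-2s/(4s+d-4)},& d\ge5.\end{cases}$$

**Theorem 1.** *For every $s>0$ and every $P_X$ satisfying Assumption 2, $\rho^*(P_X)\asymp\rho_0$. Test K attains this rate.*

The reason is that differencing multiplies the signal at frequency $\nu$ by about $\min(1,\delta|\nu|)$. Low frequencies suffer most. Their total effect is governed by $\sum|\nu|^{-4}$, which converges exactly when $d\le3$.

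### 3.2 An Unknown Regressor Distribution

Let $\bar s=\max(s-1,0)$. The next theorem is the main construction.

**Theorem 2.** *For every $s>0$ and $\epsilon>0$ there are $c,\delta_0>0$ such that, for all $\delta\le\delta_0$ and $0<\eta\le n^{-(1+\epsilon)/d}$,*
$$\rho^*\ge c\min\{\eta^s/\delta,\ \eta^{\bar s},\ \eta^{-d/4}N^{-1/2}\}.$$

Here $\kappa$ may be arbitrarily close to one. The proof uses a grid of mesh $\eta$, which has many more nodes than there are units. The units then fall into small clusters connected through shared nodes. I give each node a hidden type that affects both $g$ and the density. The types are arranged so that, given the regressors, the expected value of $g$ is constant on each cluster. The fixed effects absorb these constants.

To state the resulting rate, define
$$\rho_A=\min\Big\{\frac{n^{-s/d}}{\delta},\ n^{-\bar s/d}\Big\},\qquad \rho_B=\min\Big\{\frac{n^{-2s/(4s+d)}}{\delta},\ N^{-2\bar s/(4\bar s+d)}\Big\},\qquad \rho_1=\min(\rho_A,\rho_B).$$

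**Theorem 3.**

*(a) For every $s>0$ and $\epsilon>0$, $\rho^*\ge c_\epsilon(\rho_0+n^{-\epsilon}\rho_1)$.*

*(b) For every $s>0$, Test A gives $\rho^*\le C\{\rho_0+(\log n)^{s/d}\rho_A\}$. If $s\ge d/4$, then $\rho_A=\rho_1$.*

*(c) If $s<d/4$ and the null is polynomial, Test B gives $\rho^*\le C\rho_B$.*

*Hence $\rho^*=(\rho_0+\rho_1)\,n^{o(1)}$ whenever $s\ge d/4$ or the null is polynomial.*

The first corollary says when knowledge of $P_X$ matters. Let
$$s_d=\frac d2\ \ \text{for } d\le4,\qquad s_d=\frac{d+4+\sqrt{d^2+24d-48}}{8}\ \ \text{for } d\ge5 .$$

**Corollary 1.** *If $s>s_d$, then $\rho^*\asymp\rho_0$ uniformly in $\delta$. If $s<s_d$, there are $a\in(0,1/2)$ and $b>0$ such that $\rho^*\ge n^b\rho_0$ when $\delta=n^{-a}$.*

The second says how much within variation uniform consistency requires.

**Corollary 2.** *Let $\delta=n^{-a}$ with $0\le a<1/2$, so that $\rho^*(P_X)\to0$. If $s>1$, then $\rho^*\to0$ as well. If $s\le1$, put $a_*=\max\{s/d,\,2s/(4s+d)\}$. Then $\liminf\rho^*>0$ for $a>a_*$. For $a<a_*$, $\rho^*\to0$ provided that $s\ge d/4$ or the null is polynomial.*

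### 3.3 Behavior of the LM Statistic

Let $T=2$. Let $W$ hold the differences of the $m_n$ series terms of the null model, and let $Z$ hold those of $r_n$ additional terms. Put $k_n=m_n+r_n$ and $\tilde Z=M_WZ$, where $M_W$ is the residual maker of $W$. The homoskedastic statistic of Korolev (2019) is
$$\xi=n\,\|P_{\tilde Z}D\|^2/\|M_WD\|^2 .$$

**Theorem 4.** *Let $T=2$ and $s\ge d/4$. Let the errors be i.i.d. $N(0,1)$ and independent of the regressors, and fix any $P_X$ satisfying Assumption 2. Suppose that the series terms are nonrandom and $m_n\le r_n$. Suppose also that on their span $\mathcal E$ is positive definite and $(\Delta f_i)^2\le\zeta_n^2\mathcal E(f)$, with $\zeta_n^2\log(2k_n)/n\to0$. Then for every $\epsilon>0$ there is $c>0$ such that, for large $n$, some $g\in\mathcal H^s(R)$ satisfies*
$$\operatorname{dist}(g)\ge cN^{-2s/(4s+d)}\quad\text{and}\quad \Pr\nolimits_g(\xi>x)\le \Pr\nolimits_{g=0}(\xi>x)+\epsilon\ \text{ for all }x .$$

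The condition on $\zeta_n$ is weaker than the rate conditions in Korolev (2019). If $s>s_d$ and $\delta=n^{-a}$ with $0<a<1/2$, this distance exceeds $\rho^*$ by a power of $n$. No centering or nonrandom critical value removes the loss. The theorem does not cover data-driven choices of $r_n$.

## 4 Examples

Table 1 evaluates the results for $\delta=n^{-a}$. An entry $e$ means a rate $n^{-e+o(1)}$, so larger entries are better.

**Table 1: Separation Exponents**

| $d$ | $s$ | $a$ | Known $P_X$ | Unknown $P_X$ | Bound for $\xi$ at any fixed $P_X$ |
|---|---|---|---|---|---|
| 2 | 2 | 1/10 | 2/5 | 2/5 | ≤ 8/25 |
| 6 | 4 | 1/4 | 2/9 | 2/9 | ≤ 2/11 |
| 4 | 3/2 | 1/4 | 1/4 | 1/8 | ≤ 3/20 |
| 3 | 1 | 2/5 | 1/10 | 0 | ≤ 2/35 |

In the first row, Test A keeps the cross-sectional rate although the within variance vanishes. In the third, not knowing the density halves the exponent. In the fourth, it rules out uniform consistency, even though slopes in a correct linear model are still estimated consistently.

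## 5 Conclusion

Within variation limits specification testing in two ways. It weakens low frequency departures, which costs less than the effective sample size $n\delta^2$ suggests. It also lets a rough regressor density conceal a smooth departure, which can cost much more.

Several questions remain open. I have not determined the factor $n^{o(1)}$ in Theorem 3, or the exponent for infinite-dimensional nulls when $s<d/4$ and $P_X$ is unknown. The tests use $s$, $R$, $\kappa$, and $\delta$, and their critical values are conservative. The lower bounds in Theorems 1–3 use bounded discrete errors. Finally, Assumption 2 excludes regressors that move deterministically, such as age.

## Appendix: Proofs

Throughout, $\lambda(u)=\min(1,\delta u)^2$ and $\|\cdot\|_F$ is the Frobenius norm. I use the following standard facts.

- If $0\preceq A\preceq B$, then $\|A\|_F\le\|B\|_F$.
- For $g\in\mathcal H^s(R)$ there is $g_J\in V_J$ with $\|g-g_J\|_\infty\le CJ^{-s}$ and, if $s>1$, $\|\nabla(g-g_J)\|_\infty\le CJ^{1-s}$ (Schumaker, 2007).
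- If a mixture over $H_0$ and a mixture over $H_1(\rho)$ are at total variation distance less than $1-\gamma$, then the separation rate is at least $\rho$. This distance is at most half the square root of the $\chi^2$ divergence.

### A.1 Proof of Theorem 1

*Step 1. Upper bound.* Let $u=g-P_0g$. Then $\|u\|=\operatorname{dist}(g)$ and $\|\Pi g-u\|\le CJ^{-s}$. Since $\Pi1=0$, each $w=\Pi^*z$ has mean zero. By Lemma A.1, $f_z$ exists and
$$\mathcal E(f_z)=\sup_f\frac{\langle w,f\rangle^2}{\mathcal E(f)}\le C\sum_{\nu\ne0}\frac{w_\nu^2}{\lambda(|\nu|)} .\tag{A.1}$$
The vector $\hat u_j$ of Test K has mean $\Pi g$. Because $E[D_i^2\mid X_i]\le C$, the variance of $\langle\hat u_j,z\rangle$ is at most $C/n$ times the right side of (A.1).

The operator $\Pi$ is a contraction of rank at most $CJ^d$. By the min-max principle, the ordered eigenvalues of $\operatorname{Cov}(\hat u_j)$ are at most $C/n$ times the $CJ^d$ largest of the numbers $1/\lambda(|\nu|)$. As $\lambda(|\nu|)^{-2}\le1+(\delta|\nu|)^{-4}$,
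$$\|\operatorname{Cov}(\hat u_j)\|_F\le v:=C\frac{J^{d/2}}n+\frac CN\Big(\sum_{0<|\nu|\le CJ}|\nu|^{-4}\Big)^{1/2}.\tag{A.2}$$
The sum is $O(1)$ for $d\le3$, $O(\log(1+J))$ for $d=4$, and $O(J^{d-4})$ for $d\ge5$. Take
$$J=\big\lceil\min\{n^{2/(4s+d)},\ N^{2/(4s+\max(d-4,0))}\}\big\rceil .$$
Then $J^{-2s}+v\le C\rho_0^2$, and Lemma A.3 gives the upper bound.

*Step 2. Outcomes for the lower bounds.* Let $\|g\|_\infty\le1/(2T)$. Write $\hat g(X_i)\in\mathbb R^T$ for the vector with entries $\hat g_t=g(X_{it})-T^{-1}\sum_{t'}g(X_{it'})$. Set $\mu_i=-T^{-1}\sum_tg(X_{it})$. Given $X_i$, let $Y_i$ equal plus or minus the $t$th unit vector with probability $(1\pm T\hat g_t)/(2T)$. Then $E[Y_i\mid X_i]=\hat g(X_i)$, and Assumption 1 holds. The likelihood ratios $L_g$ with respect to $g=0$ satisfy
$$E_0[L_gL_{g'}\mid X_i]=1+T\langle\hat g(X_i),\hat g'(X_i)\rangle .\tag{A.3}$$
Let $\mathcal A(g,g')=T\,E\langle\hat g(X_i),\hat g'(X_i)\rangle$. Each $\hat g_t$ is a bounded combination of first differences, so $\mathcal A(g,g)\le C\mathcal E(g)$ by Lemma A.1.

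*Step 3. Wavelets.* Take a compactly supported orthonormal wavelet $\psi$ with $\lceil s\rceil+1$ continuous derivatives and more than $q$ vanishing moments. Consider those functions $\Psi_{jk}(x)=2^{jd/2}\prod_l\psi(2^jx_l-k_l)$ that are supported inside the cube. For $j\ge j_0$ there are $M_j\asymp2^{jd}$ of them. They are orthonormal and, by Assumption 4, orthogonal to $\mathcal G_0$.

If $|z_k|\le1$, then $M_j^{-1/2}\sum_kz_k\Psi_{jk}$ is bounded by $C$ and has Hölder norm at most $C2^{js}$. Also, $\|\nabla\sum z_{jk}\Psi_{jk}\|^2\le C\sum4^jz_{jk}^2$ (Meyer, 1992). Split the sum at $2^j=1/\delta$ and apply Lemma A.1(b) to get
$$\mathcal E\Big(\sum z_{jk}\Psi_{jk}\Big)\le C\sum\lambda(2^j)z_{jk}^2 .\tag{A.4}$$

*Step 4. Lower bound.* Let $g=\sum_ja_jM_j^{-1/2}\sum_k\sigma_{jk}\Psi_{jk}$, with independent random signs $\sigma_{jk}$ and $a_j\ge0$. Then $\operatorname{dist}(g)^2=\sum a_j^2$. Let $g'$ be an independent copy with signs $\sigma'$. By (A.3),
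$$1+\chi^2=E\{1+\mathcal A(g,g')\}^n\le E\exp\langle\sigma,A\sigma'\rangle ,$$
where $A$ is the positive semidefinite matrix of the form $n\mathcal A$ in the sign coordinates. By (A.4), $\|A\|_F^2\le Cn^2\sum_ja_j^4\lambda(2^j)^22^{-jd}$.

Applying $\cosh x\le e^{x^2/2}$ twice replaces both sign vectors by normal vectors. So the last expectation is at most $\det(I-A^2)^{-1/2}\le\exp\|A\|_F^2$ when $\|A\|_F^2\le1/2$. It therefore suffices to make
$$\sum_ja_j2^{js}\qquad\text{and}\qquad n^2\sum_ja_j^4\lambda(2^j)^22^{-jd}$$
small. Use $\lambda(2^j)\le\min(1,\delta^24^j)$. With $c$ small, each of the following choices works:

- one level with $2^j\asymp n^{2/(4s+d)}$ and $a_j=c2^{-js}$;
- for $d\le3$, the level $j_0$ with $a_{j_0}=cN^{-1/2}$;
- for $d=4$, the first $L=\lceil(\log_2N)/(2s)\rceil$ levels from $j_0$, each with $a_j=cN^{-1/2}L^{-1/4}$;
- for $d\ge5$, one level with $2^j\asymp N^{2/(4s+d-4)}$ and $a_j=c2^{-js}$.

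These give the two terms of $\rho_0$. ∎

### A.2 Proof of Theorem 2

Constants in this proof may depend on $\epsilon$. Let $g_0$ be one fixed wavelet $\Psi_{j_0k}$, so that $\operatorname{dist}(g_0)=1$. Put $w=\max(\delta,\eta)$. Let $\rho$ be a small constant $c$ times the minimum in the theorem. Then
$$\rho\le c,\qquad \rho w\le c\eta^s,\qquad (\rho\delta)^4n^2\eta^d\le c^4 .\tag{A.5}$$

*Step 1. The grid.* Let $B_v$, $v\in\mathbb Z^d$, be the tensor product B-splines of degree $p\ge2$ and mesh $\eta$, centered at $\eta v$. They are nonnegative, sum to one, have supports of diameter at most $C\eta$, and satisfy $|\nabla B_v|\le C/\eta$. At each point, between $2$ and $(p+1)^d$ of them are positive.

A derivative of a spline series is a spline series whose coefficients are difference quotients of the original ones. Hence $\sum b_vB_v$ has Hölder norm at most $C\eta^{-s}\sup|b_v|$, and $\sum g_0(\eta v)B_v$ has Hölder norm at most $C$.

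Let $\mathcal V$ be the finite set of nodes whose spline does not vanish on the cube. For a path $x$ in the support of $U_\delta$, let
$$e(x)=\{v:B_v(x_t)>0\text{ for some }t\}.$$
Then $2\le|e(x)|\le q_0:=T(p+1)^d$. Give node $v$ the height $H(v)=\lfloor g_0(\eta v)/w\rfloor$. Two nodes in $e(x)$ are centered within $Cw$ of each other, so their heights differ by at most a fixed integer $h$.

Fix an integer $L>1/\epsilon$ and put $M=2Lh+1$. Give $v$ the color $\operatorname{col}(v)=H(v)\bmod M$.

*Step 2. The prior.* Let $\mathcal F$ be the set of isomorphism classes of connected, rooted, loopless multigraphs with vertex colors in $\mathbb Z_M$ and between $1$ and $Lq_0^2$ edges. For $F\in\mathcal F$, let $\Phi(F)$ be the maximum of $\operatorname{col}(u)-\operatorname{col}(\text{root})$ over its vertices $u$, with residues taken in $[-Lh,Lh]$.

Lemma A.4 supplies a finite set of types $\Omega$, a kernel $Q$ with values in $[1,\kappa^{1/q_0^2}]$, and a function $\theta$ on $\Omega$. None of these depends on $n$, $\delta$, or $\eta$. For $\omega\in\Omega^{\mathcal V}$, define
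$$\Lambda_\omega(x)=\prod_{\{v,v'\}\subset e(x)}Q\big((\omega_v,\operatorname{col}v),(\omega_{v'},\operatorname{col}v')\big),\qquad Z_\omega=\int\Lambda_\omega\,dU_\delta ,$$
$$g_\omega=\sum_va_vB_v,\qquad a_v=\rho w\{H(v)+\theta(\omega_v)\}.$$
The term $\theta(\omega_v)$ is omitted for $v\notin\mathcal V$. Since $1\le\Lambda_\omega\le\kappa$, the density $\Lambda_\omega/Z_\omega$ satisfies Assumption 2.

Draw $\omega$ with probability proportional to $Z_\omega^n$, and then draw the $X_i$ independently from $\Lambda_\omega/Z_\omega$. Generate the outcomes as in Step 2 of Section A.1, with $g=0$ under the null and $g=g_\omega$ under the alternative. The regressors $X=(X_1,\dots,X_n)$ have the same law in both mixtures, and
$$\Pr(\omega\mid X)\propto\prod_{i=1}^n\Lambda_\omega(X_i).\tag{A.6}$$

*Step 3. The alternatives are admissible.* We have $|a_v-\rho g_0(\eta v)|\le C\rho w$. Thus $g_\omega$ has Hölder norm at most $C\rho(1+w\eta^{-s})$. By (A.5), this is below $\min\{R,1/(2T)\}$ for small $c$. Also, $\|g_\omega-\rho g_0\|_\infty\le C\rho w$. For small $\delta_0$ and large $n$, this gives $\operatorname{dist}(g_\omega)\ge\rho/2$.

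For any $v_0\in e(x)$,
$$g_\omega(x_t)-g_\omega(x_1)=\sum_{v\in e(x)}(a_v-a_{v_0})\{B_v(x_t)-B_v(x_1)\}.$$
It follows that
$$\|\hat g_\omega(X_i)\|\le C\rho w\min(1,\delta/\eta)=C\rho\delta .\tag{A.7}$$

*Step 4. Clusters are small.* Call units $i$ and $j$ adjacent if $e(X_i)$ and $e(X_j)$ intersect. Call the connected sets of this relation clusters. Each $X_{jt}$ has a bounded density. So, given $\omega$ and $X_i$, unit $j$ is adjacent to $i$ with probability at most $C\eta^d$. The number $I$ of adjacent pairs therefore satisfies $E[I]\le Cn^2\eta^d$.

A cluster with more than $L$ units contains a tree on $L+1$ units. Integrating out the leaves one at a time bounds the probability that such a tree exists by
$$Cn^{L+1}\eta^{dL}\le Cn^{1-\epsilon L}\to0 .$$
From now on, fix $X$ for which every cluster has at most $L$ units.

*Step 5. The transformed signal has mean zero.* Form a multigraph on $\mathcal V$ by adding, for each unit, one edge between each pair of nodes in $e(X_i)$. Each cluster corresponds to one component. By (A.6), the types in different components are independent given $X$.

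Let $F$ be the component of a cluster, and root it at a node $v$. This rooted graph belongs to $\mathcal F$. By (A.6), the conditional law of $\omega_v$ is proportional to its function $f_F$ in Lemma A.4. Heights within $F$ differ by at most $Lh$, so the colors determine their differences. Lemma A.4 gives
$$E[\theta(\omega_v)\mid X]=\max_{u\in F}H(u)-H(v).$$
Hence $E[a_v\mid X]=\rho w\max_{u\in F}H(u)$, which is the same for every $v\in F$. The splines sum to one, so $E[g_\omega(X_{it})\mid X]$ does not depend on $t$. That is,
$$E[\hat g_\omega(X_i)\mid X]=0\quad\text{for every } i.\tag{A.8}$$

*Step 6. Comparison of the mixtures.* Let $\omega$ and $\omega'$ be independent draws from (A.6). By (A.3) and independence across components, the divergence between the two conditional laws of the outcomes satisfies
$$1+\chi^2=\prod_{\text{clusters }\mathcal C}E\Big[\prod_{i\in\mathcal C}\big\{1+T\langle\hat g_\omega(X_i),\hat g_{\omega'}(X_i)\rangle\big\}\,\Big|\,X\Big].$$
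Expand each inner product over $i\in\mathcal C$. The linear terms have mean zero by (A.8), so a cluster with one unit contributes exactly one. By (A.7), any other cluster contributes at most $1+C(\rho\delta)^4$. There are at most $I$ such clusters. Thus $1+\chi^2\le\exp\{C(\rho\delta)^4I\}$.

By (A.5) and Step 4, the exponent has expectation at most $Cc^4$. Markov's inequality shows that, for small $c$ and large $n$, the total variation distance between the mixtures is less than $1-\gamma$. Hence $\rho^*\ge\rho/2$. ∎

### A.3 Proof of Theorem 3

*Part (a).* Theorem 1 gives $\rho^*\ge c\rho_0$. If $\delta>\delta_0$, then $\rho_1\le\rho_0/\delta_0$ and nothing more is needed. Otherwise, put
$$K'=\max\{n^{1/d},(N\rho_1^2)^{2/d}\}.$$
Clearly $K'^{\,d/4}N^{-1/2}\ge\rho_1$. I claim also that $K'^{\,-s}/\delta\ge\rho_1$ and $K'^{\,-\bar s}\ge\rho_1$. If the first term attains the maximum, these two inequalities say $\rho_1\le\rho_A$. If the second does, they rearrange to $\rho_1\le\rho_B$. Theorem 2 with $\eta=n^{-\epsilon/d}/K'$ now gives $\rho^*\ge cn^{-\epsilon s/d}\rho_1$, and $\epsilon$ is arbitrary.

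*Part (b).* Let $\beta=\min\{K^{-s}/\delta,K^{-\bar s}\}$, so that $K^{-s}\le\beta\le C(\log n)^{s/d}\rho_A$. If $s\le1$ and $\beta=1$, the bound follows from $\rho^*\le R$. In all other cases, spline approximation gives $|\Delta(g-g_K)_i|\le C\delta\beta$.

By Lemma A.2, for small $c_0$, with probability tending to one $\mathcal E_j\ge\mathcal E/2$ on $V_K$ for $j=1,2$. Condition on regressors for which this holds. Up to a constant, $E[\tilde g_j\mid X]-g_K$ is the least squares fit to $\Delta(g-g_K)$. Its $\mathcal E_j$ value is therefore at most $C\delta^2\beta^2$. By Lemma A.1(a), it is within $C\beta$ of a constant in $L^2$. With $u=g-P_0g$,
$$\|E[\hat u_j\mid X]-u\|\le C(J^{-s}+\beta).$$
The differenced errors have variance at most $4$. So, for mean zero $w$,
$$\operatorname{Var}(\langle\tilde g_j,w\rangle\mid X)\le\frac4{n_1}\sup_{f\in V_K}\frac{\langle w,f\rangle^2}{\mathcal E_j(f)}\le\frac Cn\sum_{\nu\neq0}\frac{w_\nu^2}{\lambda(|\nu|)} .$$
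Thus (A.2) holds conditionally. Choose $J$ as before and apply Lemma A.3.

Now let $s\ge d/4$. Then $\rho_A\le n^{-s/d}/\delta\le n^{-2s/(4s+d)}/\delta$. Also, $\rho_A$ is at most both $n^{-1/4}/\delta$ and $n^{-\bar s/d}$. The geometric mean of these two numbers, with weights proportional to $4\bar s$ and $d$, is $N^{-2\bar s/(4\bar s+d)}$. Hence $\rho_A\le\rho_B$.

*Part (c).* If $\rho_B=1$, there is nothing to prove. Otherwise put $K_B=(N\rho_B^2)^{2/d}\ge1$. Either $\rho_B=K_B^{-s}/\delta$, or $s>1$ and $\rho_B=K_B^{1-s}$. In both cases,
$$K_B^{d/2}=n\delta^2\rho_B^2,\qquad K_B^{-2s}\lambda(K_B)\le\delta^2\rho_B^2 .\tag{A.9}$$

Condition on group 3 and let $f=g-\tilde g_0\in\mathcal H^s(2R)$. The mean $u$ of $\hat u_j$ has coordinates $(1+|k|)^{-\tau}\mathcal E(f,\chi_k)$. By Lemma A.1(d), $\operatorname{Cov}(\hat u_j)$ is dominated by the diagonal matrix with entries $Cn^{-1}\lambda(K_B)(1+|k|)^{-2\tau}$. Since $\tau<d/4$, its Frobenius norm is at most
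$$v=Cn^{-1}\lambda(K_B)K_B^{d/2-2\tau}.$$

Under $H_0$, the fit is a projection on a convex set that contains $g$ and lies in a space of fixed dimension. Hence $E[\mathcal E_3(f)]\le C/n$. Lemma A.2 with mesh one gives $\mathcal E(f)\le C/n$ with probability at least $1-\gamma/4$. On that event, the Cauchy–Schwarz inequality and Lemma A.1(d) give $\|u\|^2\le C\lambda(K_B)\mathcal E(f)\le Cv$.

Under $H_1(\rho)$, Lemma A.1(a) gives $\mathcal E(f)\ge c\delta^2\rho^2$. Multiply an extension of $f$ by a smooth cutoff that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. By Jackson's inequality, its coefficients $F_k$ in the basis $\chi_k$ satisfy $\sum_{|k|>x}F_k^2\le Cx^{-2s}$ for $x\ge1$.

Let $F^\circ=\sum_{|k|\le K_B}F_k\chi_k$. Dyadic summation, using $\tau>s$ and Lemma A.1(d), gives in both cases
$$\mathcal E(f-F^\circ)\le C\delta^2\rho_B^2,\qquad\sum_{|k|\le K_B}(1+|k|)^{2\tau}F_k^2\le CK_B^{2(\tau-s)} .$$
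If $\rho/\rho_B$ is large, then $\mathcal E(f-F^\circ)\le\mathcal E(f)/4$. Consequently,
$$\mathcal E(f)/2\le\mathcal E(f,F^\circ)\le C\|u\|K_B^{\tau-s}.$$
With (A.9), this yields $\|u\|^2/v\ge c(\rho/\rho_B)^4$. Apply Lemma A.3 with $b^2=Cv$, taking the target vector to be zero under $H_0$ and $u$ under $H_1$. ∎

### A.4 Proofs of the Corollaries

*Corollary 1.* For $d\le4$, we have $\rho_A\le n^{1/2-s/d}N^{-1/2}$. For $d\ge5$ and $s>1$, the ratio $\rho_A/N^{-2s/(4s+d-4)}$ is largest at $\delta=n^{-1/d}$. There it equals $n$ to the power
$$-\frac{4s^2-(d+4)s-(d-4)}{d(4s+d-4)},$$
and $s_d$ is the positive root of the numerator. So for $s>s_d$, $(\log n)^{s/d}\rho_A\le C\rho_0$, and the first claim follows from Theorem 3.

Let $s<s_d$. By Theorem 3(a), it suffices to make $\rho_1/\rho_0$ grow like a power of $n$. There are three cases.

- If $s<d/4$, take $a$ small. Then $\rho_1=n^{a-2s/(4s+d)}$ and $\rho_0\asymp n^{-2s/(4s+d)}$.
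- If $d/4\le s\le1$, take $s/d<a<1/2$. Then $\rho_1=1$.
- If $s>1$ and $s\ge d/4$, then $d\ge3$. Take $a=1/d$, so that $\rho_1=n^{-(s-1)/d}$. This exceeds the second term of $\rho_0$ by a power of $n$, because $s<s_d$. It also exceeds the first by a power of $n$, because $s<s_d$ implies $4s^2-(d+4)s-d<0$. ∎

*Corollary 2.* The convergence claims follow from Theorem 3(b) and (c). If $s\le1$ and $a>a_*$, apply Theorem 2 with $\eta=n^{-a_*/s-\epsilon/d}$ and $\epsilon$ small. All three terms in the minimum are then at least one. ∎

### A.5 Proof of Theorem 4

By Lemma A.2, with probability tending to one the sample form is at least $\mathcal E/2$ on the span of the series terms. Call this event $G$ and condition on regressors in it.

We have $\xi=nA/(A+B)$, where $A$ and $B$ are independent noncentral $\chi^2$ variables. The variable $A$ has $r_n$ degrees of freedom and noncentrality $\vartheta=\|P_{\tilde Z}\Delta g\|^2/2$. Making $B$ central can only increase the rejection probability.

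The law of $A$ is that of the squared norm of a standard normal vector shifted by $(\vartheta/r_n)^{1/2}$ times a vector of random signs. The $\chi^2$ divergence of this mixture from the standard normal is $\cosh(\vartheta/r_n)^{r_n}-1\le\exp\{\vartheta^2/(2r_n)\}-1$. So the law of $A$ is within $\vartheta/\sqrt{r_n}$ of the central law in total variation. It suffices to find $g$ for which $E[\vartheta1_G]/\sqrt{r_n}$ is small.

If $r_n\ge N^{2d/(4s+d)}$, take $g=cN^{-2s/(4s+d)}g_0$, with $g_0$ as in Section A.2. By Lemma A.1(b), $E[\vartheta 1_G]\le n\mathcal E(g)\le Cc^2\sqrt{r_n}$.

Otherwise, take the first level $j\ge j_0$ with $M_j\ge2k_n$, and let
$$g=c\,r_n^{-s/d}M_j^{-1/2}\sum_kz_k\Psi_{jk}.$$
Choose $z$ to be an extreme point of the subset of $[-1,1]^{M_j}$ on which $\mathcal E(g,f)=0$ for all $k_n$ series terms $f$. At least $M_j/2$ of its coordinates equal $\pm1$. Thus $g\in\mathcal H^s(R)$ for small $c$, and $\operatorname{dist}(g)\ge cr_n^{-s/d}/\sqrt2\ge cN^{-2s/(4s+d)}/\sqrt2$.

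Let $f_1,\dots,f_{k_n}$ be an $\mathcal E$-orthonormal basis of the span. On $G$,
$$\vartheta\le n^{-1}\sum_l\Big(\sum_i\Delta(f_l)_i\,\Delta g_i\Big)^2 .$$
The summands in $i$ have mean zero. Hence $E[\vartheta1_G]\le4k_n\|g\|_\infty^2\le Cc^2r_n^{1-2s/d}\le Cc^2\sqrt{r_n}$, since $s\ge d/4$. Take $c$ small. ∎

### A.6 Auxiliary Lemmas

**Lemma A.1.** *Let $f_\nu$, $\nu\in\{0,1,\dots\}^d$, be the coefficients of $f$ in the orthonormal cosine basis of the cube. Then $\mathcal E(f)\asymp\sum_\nu\lambda(|\nu|)f_\nu^2$, and the same holds for any two consecutive periods. Moreover:*

*(a) $\mathcal E(f)\ge c\delta^2\inf_{a\in\mathbb R}\|f-a\|^2$;*

*(b) $\mathcal E(f)\le C\min\{\|f\|^2,\delta^2\|\nabla f\|^2\}$;*

*(c) $f=f_1+f_2$ with $\delta^2\|\nabla f_1\|^2+\|f_2\|^2\le C\mathcal E(f)$;*

*(d) $\mathcal E(\sum z_k\chi_k)\le C\sum\lambda(|k|)z_k^2$.*

*Proof.* Each step of a path has an admissible set of volume between $\delta^d$ and $(2\delta)^d$. So two consecutive regressors have a joint density of order $\delta^{-d}$ on $\{|x-y|\le\delta\}$, and each has a density of order one.

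Let $F$ be the extension of $f$ that is even and 2-periodic in each coordinate. Folding $\mathbb R^d$ onto the cube does not increase distances, preserves volume locally, and has boundedly many preimages on bounded sets. Therefore
$$\mathcal E(f)\asymp\delta^{-d}\int_{|y|\le\delta}\int_{[-1,1]^d}\{F(x+y)-F(x)\}^2\,dx\,dy .$$
By Parseval's identity, frequency $\nu$ receives a weight proportional to
$$1-\prod_l\frac{\sin(\pi\delta\nu_l)}{\pi\delta\nu_l}\asymp\lambda(|\nu|).$$
Parts (a)–(c) follow, using $\|\nabla f\|^2\asymp\sum|\nu|^2f_\nu^2$ and splitting the series at $|\nu|=1/\delta$. For (d), enlarge the domain of $x$ to $[-1,2]^d$ and apply Parseval's identity there. ∎

**Lemma A.2.** *(a) Let $f$ be continuous and a polynomial of fixed degree on each cell of the grid with mesh $1/K$. Then $(\Delta f_i)^2\le CK^d\mathcal E(f)$, uniformly in $\delta$.*

*(b) Suppose that on a $k$-dimensional space $\mathcal E$ is positive definite and $(\Delta f_i)^2\le\zeta^2\mathcal E(f)$. With probability at least $1-k\exp\{-n'/(8\zeta^2)\}$, its sample analog from $n'$ units is at least $\mathcal E/2$ on that space.*

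*Proof.* (a) Let $|x-y|\le\delta$ and $w=\max(\delta,1/K)$. Choose a box $B$ made of grid cells that contains $x$ and $y$ and has diameter at most $Cw$. By Lemma A.1(c) and the Poincaré inequality on $B$, there is a constant $a$ with
$$\|f-a\|_{L^2(B)}\le Cw\|\nabla f_1\|+\|f_2\|\le C(w/\delta)\,\mathcal E(f)^{1/2}.$$
Equivalence of norms for polynomials on each cell gives
$$\sup_B|f-a|+K^{-1}\sup_B|\nabla f|\le CK^{d/2}\|f-a\|_{L^2(B)} .$$
Hence $|f(x)-f(y)|\le C\min(1,\delta K)K^{d/2}(w/\delta)\mathcal E(f)^{1/2}$. Finally, $\min(1,\delta K)\,w=\delta$.

(b) This is the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), applied in an $\mathcal E$-orthonormal basis. ∎

**Lemma A.3.** *Let $\hat u_1,\hat u_2$ be independent random vectors with $\|E\hat u_j-u\|\le b$ and $\|\operatorname{Cov}(\hat u_j)\|_F\le v$. There are $C_1,C_2$, depending only on $\gamma$, with the following property. The event $\langle\hat u_1,\hat u_2\rangle>C_1(b^2+v)$ has probability at most $\gamma/4$ if $u=0$, and at least $1-\gamma/4$ if $\|u\|^2\ge C_2(b^2+v)$.*

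*Proof.* The mean of the inner product is within $2b\|u\|+b^2$ of $\|u\|^2$. Its variance is at most $v^2+2v(\|u\|+b)^2$. Apply Chebyshev's inequality. ∎

**Lemma A.4.** *Let $\mathcal F$ be a finite set of pairwise nonisomorphic, connected, rooted, loopless multigraphs with vertex colors in $\mathbb Z_M$, each with at least one edge. For a finite set $\Omega$ and a symmetric kernel $Q$ on $\Omega\times\mathbb Z_M$, define*
$$f_F(a)=\sum_{\substack{\omega:V(F)\to\Omega\\ \omega_{\mathrm{root}}=a}}\ \prod_{uv\in E(F)}Q\big((\omega_u,\operatorname{col}u),(\omega_v,\operatorname{col}v)\big),\qquad a\in\Omega .$$
*For every $\kappa'>1$ and every $\Phi:\mathcal F\to\mathbb R$, there are $\Omega$, a kernel $Q$ with values in $[1,\kappa']$, and $\theta:\Omega\to\mathbb R$ such that*
$$\sum_a\theta(a)f_F(a)=\Phi(F)\sum_af_F(a)\quad\text{for all }F\in\mathcal F .$$

*Proof.* It suffices to make the functions $f_F$ linearly independent, since the linear system for $\theta$ then has full row rank.

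First take $\Omega_0=\{1,\dots,m\}$, where $m$ is the largest number of vertices in $\mathcal F$. Regard $P_F(Q)=f_F(1)$ as a polynomial in the entries of $Q$. An injective $\omega$ contributes a monomial that describes a copy of $F$ on $\Omega_0\times\mathbb Z_M$, in which only the root has first coordinate $1$.

If this monomial occurs in $P_G$, then the vertices of $G$ map onto those of the copy, so $|V(G)|\ge|V(F)|$. If equality holds, the map preserves colors, edge multiplicities, and the root, so $G=F$. In a vanishing linear combination of the $P_F$, consider a graph with the most vertices among those with nonzero coefficients. Its monomial cannot cancel. The polynomials $P_F$ are therefore linearly independent.

Consequently there are real kernels $Q^{(1)},\dots,Q^{(k)}$, where $k=|\mathcal F|$, with $\det[P_F(Q^{(j)})]_{F,j}\ne0$. Now take $\Omega=\{1,\dots,k\}\times\Omega_0$. Let $Q$ equal $Q^{(j)}$ on block $j$ and zero between blocks. Each $F$ is connected, so $f_F((j,1))=P_F(Q^{(j)})$.

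Thus $\det[f_F((j,1))]_{F,j}$ is a nonzero polynomial in the entries of a symmetric kernel on $\Omega\times\mathbb Z_M$. It cannot vanish on the whole box of kernels with values in $[1,\kappa']$. Any kernel in that box at which it is nonzero makes the $f_F$ linearly independent. ∎
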